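# On the Orbital Stabilizability of Every Periodic Motion of a Generic System with Two or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard methods of orbital stabilization require a stabilizable transverse linearization. It is shown that, for an open and dense set of smooth control-affine systems with $n$ states and $2\le m<n$ inputs, no such condition is needed. Every periodic motion (a simple closed trajectory with nonzero velocity and continuous input) can be made locally orbitally stable, and attractive in finite time, by continuous static state feedback. The feedback differs from the nominal input only in an arbitrarily small ball. The statement is false for single-input systems in every dimension $n\ge3$, and for $(n,m)=(4,2)$ it is false with $\mathcal C^1$ feedback. It follows from a result valid in every dimension and at every order of approximation: along an arc satisfying a uniform bracket rank condition, open-loop steering onto the motion at the natural homogeneous cost can be replaced by continuous static feedback on any slightly longer such arc.

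## 1. INTRODUCTION

Suppose that a motion planner has produced a periodic solution of

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

Can a time-invariant state feedback turn it into a stable limit cycle? The known answer is of first order.

**Linear test** (Hauser and Chung, 1994; Mohammadi et al., 2018, Theorem 12). *A smooth periodic orbit can be made exponentially orbitally stable by smooth feedback if and only if its transverse linearization is stabilizable.*

Design methods such as that of Shiriaev et al. (2010) rest on this test. Sætre and Shiriaev (2019) derive the linearization for arbitrary transverse coordinates and projection operators. They close by asking for stabilizability conditions for their linear design model, and for extensions to hybrid and non-periodic motions. Behind these questions lies a more basic one: which motions can be stabilized at all?

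One might hope that the linear test fails only for exceptional systems. In fact, there are open sets of systems having a periodic motion with an uncontrollable multiplier greater than one. No $\mathcal C^1$ feedback stabilizes such a motion.

The main contribution of this paper is that continuous feedback removes the difficulty when there are at least two inputs. **For an open and dense set of smooth systems (1) with $2\le m<n$, every periodic motion is locally orbitally stabilizable in finite time by continuous static feedback** (Theorem 2 in Sec. 4). Only the system is generic. The motion is any simple closed trajectory with nonzero velocity and continuous input, and it is not perturbed. With one input and $n\ge3$ the statement fails, whatever controller is allowed (Theorem 3 in Sec. 4.2).

The second contribution is the construction behind this result (Theorem 1 in Sec. 3). Along an arc satisfying a uniform bracket rank condition, it converts open-loop steering with a homogeneous cost bound into static feedback. It requires no genericity, and Sec. 5 applies it to an underactuated mechanical system.

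## 2. Preliminaries and key idea

Let $f$ and the columns $g_1,\dots,g_m$ of $g$ be $\mathcal C^\infty$, and put $d=n-1\ge1$. A *motion* is a solution $x_*$ of (1) with a continuous input $u_*$ and with $\dot x_*\neq0$. An *arc* is a compact injective piece of a motion. A motion is *periodic* if $(x_*,u_*)$ is $T$-periodic and $x_*$ is injective on $[0,T)$. Its orbit is denoted by $\eta_*$.

**Definition 1.** A *projection operator* for an arc is a smooth function $p$, defined near the arc, such that $s=p(x_*(t))$ has positive derivative. For a periodic orbit, $p$ is circle-valued and $s$ goes around the circle once per period.

Such operators always exist: extend the time parameter to a $\mathcal C^1$ function and smooth it. Write $x_s(s)$ and $\upsilon(s)$ for the state and input of the motion as functions of $s$, and $\Lambda(s)=p^{-1}(s)$ for the transverse sections. Put

$$X=f+g\,\upsilon(p),\qquad \alpha=Dp\,X>0,\qquad \beta=Dp\,g.$$

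For small $v\in\mathbb R^m$, the substitution

$$u=\upsilon(p(x))+\frac{\alpha v}{1-\beta v} \tag{2}$$

gives $\dot s=\alpha/(1-\beta v)$, and hence

$$\frac{dx}{ds}=\frac X\alpha+\Big(g-\frac{X\beta}\alpha\Big)v. \tag{3}$$

Fix an arc and identify it with its parameter interval $J=[a,b]$. Follow the solution of (3) with $v=0$ from $x$ back to $\Lambda(a)$. Let $y(x)\in\mathbb R^d$ be the resulting point, in a smooth chart centred at $x_s(a)$. Then $(s,y)$ are $\mathcal C^1$ coordinates which are smooth on each section, and $\|y\|$ is comparable to $\|x-x_s(p(x))\|$. The transverse dynamics become

$$y'=G(s,y)v. \tag{4}$$

Since $\upsilon$ enters only through $s$, the matrix $G$ is *smooth in the state*: all its $y$-derivatives exist and are continuous in $(s,y)$. For fixed $s$ and $e\in\mathbb R^m$, we call $G(s,\cdot)e$ a *frozen field*.

For a subinterval $I\subset J$, let $L_j(I)$ be the span at $y=0$ of all Lie brackets of at most $j$ frozen fields with $s\in I$. Different values of $s$ may occur in one bracket. Thus $L_1(I)$ is the controllable subspace of the transverse linearization on $I$.

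**Definition 2.** The arc $J$ is *regular of order $k$* if $L_1(I),\dots,L_k(I)$ do not depend on $I\subset J$, and $k$ is the first index with $L_k=\mathbb R^d$.

On a regular arc we use *privileged coordinates* (Bellaïche, 1996, Secs. 4–5). These are smooth coordinates, again denoted by $y$, with integer weights $1=k_1\le\dots\le k_d=k$ and two properties:

- $L_j$ is spanned by the coordinate vectors of weight at most $j$.
- The Taylor series of the $i$th component of each frozen field contains only monomials of weighted degree at least $k_i-1$.

The cited result concerns finitely many fields. It applies here because only $k$-jets matter, and these are spanned by the jets of finitely many frozen fields. Define

$$\Delta_r=\operatorname{diag}(r^{k_i}),\qquad \rho(y)=\Big(\sum_i y_i^{2k!/k_i}\Big)^{1/(2k!)},\qquad G_r(s,\xi)=r\Delta_r^{-1}G(s,\Delta_r\xi).$$

Then $\rho(\Delta_ry)=r\rho(y)$ for $r>0$, and $c\|y\|\le\rho(y)\le C\|y\|^{1/k}$ near zero.

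**Lemma 1.** *Let $J$ be regular.*

*(a) $G_r$ extends through $r=0$, smoothly in $(r,\xi)$. The* model

$$\xi'=G_0(s,\xi)\nu \tag{5}$$

*is unchanged by the rescaling, and its solutions exist on $J$ for every integrable $\nu$.*

*(b) For each subinterval, the frozen fields of (5) and their brackets span $\mathbb R^d$ at every point.*

*(c) Solutions of (4) near zero satisfy $\rho(y(s_2))\le\rho(y(s_1))+C\int_{s_1}^{s_2}\|v\|\,ds$ for $s_1\le s_2$.*

The proof is given in Appendix A.1. The feedback we seek is of the following kind.

**Definition 3.** A *merging feedback* on a regular arc is a continuous function $v=\kappa(s,y)$, defined for $s\in J$ and small $y$, which vanishes for $y=0$ and for $s$ near $a$ and $b$, and has two properties.

- **(F1)** A solution with $y(s_0)$ small, for any $s_0\in J$, exists and is unique on $[s_0,b]$, and satisfies $\rho(y(s))\le C\rho(y(s_0))$ there.
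- **(F2)** If $s_0=a$, then $y(b)=0$ and $\|\kappa(s,y(s))\|\le C\rho(y(a))$.

The difficulty in passing from open-loop controls to feedback is that trajectories from different initial states may cross while requiring different inputs. The key idea is to make one open-loop trajectory serve all states. We first flatten a neighbourhood of zero onto a hyperplane. We then push that hyperplane *away* from the motion, until all its nonzero points have nearly the same weighted direction. By homogeneity, one manoeuvre scaled by $\rho(y)$ now steers them all into a cone, which is collapsed to zero one dimension at a time.

**Notation.** A prime denotes $d/ds$, $Dh$ is the Jacobian of $h$, and $[Y,Z]=DZ\,Y-DY\,Z$. Intervals are compact and have nonempty interior. Covectors are rows. The constants $c,C>0$ may change from line to line.

## 3. Equivalence between open-loop steering and feedback

For a subinterval $I$ of a regular arc, consider two conditions.

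- **(O)** Every small $y$ can be steered to zero over $I$ in (4), by an integrable control with $\int_I\|v\|\,ds\le C\rho(y)$.
- **(M)** The states which the model (5) can steer to zero over $I$ are dense in $\mathbb R^d$.

In (O), the control need not depend continuously on $y$.

**Theorem 1.** *Let $J$ be a regular arc of any order, and let $I$ lie in its interior. Then*

$$\text{(O) on }I\ \Longrightarrow\ \text{(M) on }I\ \Longrightarrow\ J\text{ carries a merging feedback}\ \Longrightarrow\ \text{(O) on }J.$$

*In particular, the three properties are equivalent when required on every subarc of $J$.*

The proof is given in Appendices A.2 and A.3. One such arc suffices to stabilize a whole orbit.

**Corollary 1.** *Suppose that an arc $J$ of a periodic motion is regular of order $k$ and carries a merging feedback. Then there is a continuous feedback*

$$u=\upsilon(p(x))+\hat u(x), \tag{6}$$

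*where $\hat u$ vanishes on $\eta_*$ and outside any prescribed neighbourhood of the arc, and $\sup\|\hat u\|$ is as small as desired, with the following properties.*

*Every solution starting at a sufficiently small distance $\varepsilon$ from $\eta_*$ is unique in forward time, stays within $C\varepsilon^{1/k^2}$ of $\eta_*$, and lies on $\eta_*$ after at most two laps. If its initial phase is outside $J$, then*

$$\operatorname{dist}(x(t),\eta_*)+\|\hat u(x(t))\|\le C\varepsilon^{1/k}\qquad\text{for all }t\ge0.$$

The proof is given in Appendix A.4.

The closest earlier result is due to Coron (1995). He stabilizes *equilibria* in finite time by continuous time-varying feedback, in dimension at least four, assuming a rank condition and steering controls that depend continuously on the state. The idea of first bringing all states near one curve is his. Here a weighted blow-up replaces the general-position argument, so that Theorem 1 holds along moving arcs, in every dimension, and with explicit exponents.

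Homogeneous time-varying stabilizers of equilibria were constructed by Morin et al. (1999) for driftless systems, and by Coron and Rivas (2017) from quadratic approximations. For closed orbits, Nam and Arapostathis (1992) and Grochowski (2013) study open-loop controllability. Angelchev-Shiryaev et al. (2026) treat a Dubins car model whose transverse linearization is not stabilizable. They obtain orbital stability, with convergence on a level set of a first integral.

## 4. Periodic motions of generic systems

### 4.1. Second-order conditions and the main result

Suppose that $L_1(I)=L_1(J)$ for all $I\subset J$. Choose linear coordinates $y=(z,w)$ with $L_1=\{w=0\}$, and let $\ell=\dim w$. Keeping the leading terms of (4) gives

$$z'=B(s)\nu,\qquad w'=P(s,z)\nu, \tag{7}$$

where $B(s)=G^z(s,0)$ and $P(s,z)=D_zG^w(s,0)z$ is linear in $z$.

A *loop* on $I$ is a continuous control $\nu$ supported in $I$ with $\int B\nu\,ds=0$. Let $Q(\nu)$ be the increment of $w$ produced by $\nu$ in (7), starting from $z=0$. On loops, $Q$ is the second variation in the directions that the linearization cannot control.

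**Proposition 1.** *In this setting, suppose that*

*(i) for each subinterval and each covector $\psi\ne0$ on $\mathbb R^\ell$, some loop on that subinterval has $\psi Q\neq0$;*

*(ii) the interior of $J$ contains $\ell$ disjoint intervals, on each of which, for every $\psi\ne0$, some loop has $\psi Q<0$.*

*Then $J$ is regular of order at most two and carries a merging feedback.*

The proof is given in Appendix A.5.

Let $A(t)=Df(x_*)+\sum_iu_{*i}Dg_i(x_*)$. Call an arc a *Goh arc* if some nonzero solution of $\dot\lambda=-\lambda A(t)$ satisfies, along the arc,

$$\lambda\dot x_*=0,\qquad \lambda g_i=0,\qquad \lambda[g_i,g_j]=0\qquad(1\le i,j\le m). \tag{8}$$

**Proposition 2.** *If no subarc of a given arc is a Goh arc, then some subarc satisfies the hypotheses of Proposition 1.*

The proof is given in Appendix A.6. The link between Goh's condition and the sign of the second variation is classical; see Agrachev and Sarychev (1996).

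We also use the following result of Chitour, Jean and Trélat (2008, Theorem 2.6 and Corollary 2.7). For $2\le m<n$, there is a set $\mathcal O$ of tuples $(f,g_1,\dots,g_m)$, open and dense in the Whitney $\mathcal C^\infty$ topology, for which no nonconstant trajectory admits a nonzero adjoint solution annihilating all $g_i$ and all $[g_i,g_j]$. In particular, systems in $\mathcal O$ have no Goh arcs.

**Theorem 2.** *Let $2\le m<n$, and let (1) belong to the open and dense set $\mathcal O$. Take any periodic motion, any projection operator for it, and any open ball $\mathcal B$ centred on its orbit.*

*Then there is a continuous function $\hat u$, vanishing on $\eta_*$ and outside $\mathcal B$, with arbitrarily small supremum norm, such that (6) makes the motion asymptotically orbitally stable. All solutions starting near $\eta_*$ are unique in forward time and reach $\eta_*$ within two laps. Those starting outside $\mathcal B$, at a small distance $\varepsilon$ from $\eta_*$, satisfy*

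$$\operatorname{dist}(x(t),\eta_*)+\|\hat u(x(t))\|\le C\sqrt\varepsilon\qquad\text{for all }t\ge0. \tag{9}$$

*Proof.* Take an arc inside $\mathcal B$. None of its subarcs is a Goh arc. By Propositions 1 and 2, some subarc is regular of order at most two and carries a merging feedback. Apply Corollary 1. ∎

**Remark 1.** For a given system and a smooth motion, genericity can be replaced by a rank test. It suffices that

$$X,\qquad \operatorname{ad}_X^{\,l}g_i,\qquad \operatorname{ad}_X^{\,l}[g_i,g_j]\qquad(l\ge0)$$

span $\mathbb R^n$ at the centre of $\mathcal B$. Indeed, $DX=A+g\upsilon'Dp$ on the orbit, so a covector satisfying (8) solves $\dot\lambda=-\lambda DX$. Repeated differentiation shows that it annihilates all these vectors, which is impossible near the centre.

**Remark 2.** The construction takes place on one short arc, so periodicity plays no part in it. For a system in $\mathcal O$ and any arc of a non-periodic motion, it brings all solutions starting near the initial point exactly onto the arc. It also stabilizes hybrid periodic orbits of such systems, provided that the nominal hybrid dynamics carry states near $x_s(b)$ back to $\Lambda(a)$ with a deviation that tends to zero with the initial one.

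### 4.2. Limitations

The next statement shows that Theorem 2 needs two inputs, that it cannot be obtained by linearization, and that the exponent in (9) cannot be increased in general.

**Theorem 3.** *(a) Let $m=1$ and $n\ge3$. There is a nonempty open set of systems, each having a periodic motion with the following property: there are initial states arbitrarily close to $\eta_*$ whose solutions leave a fixed neighbourhood of $\eta_*$ under every input.*

*(b) Let $(n,m)=(4,2)$. There is a nonempty open set of systems, each having a periodic motion that no $\mathcal C^1$ static feedback makes orbitally stable. Moreover, for each small $\varepsilon$ there is an initial state at distance $\varepsilon$ from $\eta_*$ such that every solution from it which stays near $\eta_*$ satisfies*

$$\sup_{t\ge0}\big(\operatorname{dist}(x,\eta_*)+\|u-\upsilon(p(x))\|\big)\ge c\sqrt\varepsilon.$$

The proof is given in Appendix A.7. Since $\mathcal O$ is dense, it meets the open set in (b).

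## 5. Illustrative example

Mechanical systems have commuting input fields and are not generic in the above sense. Proposition 1 can still be applied to them directly. Consider an elastic pendulum of unit mass and stiffness, with length $l$, angle $\vartheta$, gravity $\gamma$ and a torque at the pivot:

$$\ddot l=l\dot\vartheta^2+\gamma\cos\vartheta-(l-l_0),\qquad l^2\ddot\vartheta+2l\dot l\dot\vartheta+\gamma l\sin\vartheta=u.$$

The radial energy $E=\frac12\dot l^2+\frac12(l-l_0-\gamma)^2$ satisfies

$$\dot E=\dot l\big(l\dot\vartheta^2-\gamma(1-\cos\vartheta)\big). \tag{10}$$

The target motion is a vertical bounce, with $\vartheta=0$, $u=0$, $E=E_*>0$ and $l>0$ throughout.

Use the transverse coordinates $(\vartheta,\dot\vartheta,E-E_*)$. In the linearization, the first two are controllable on every interval and the third is constant. There is thus an uncontrollable multiplier equal to one, and the linear test fails.

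Here $\ell=1$, and every smooth variation $\delta\vartheta$ supported in an interval defines a loop on it. Expanding (10) to second order gives, with $w$ suitably normalized,

$$Q=\int\dot l_*\Big(l_*\,\delta\dot\vartheta^2-\frac\gamma2\,\delta\vartheta^2\Big)dt.$$

A rapidly oscillating $\delta\vartheta$ gives $Q>0$ if it is supported where $\dot l_*>0$, and $Q<0$ if it is supported where $\dot l_*<0$. So Proposition 1 applies to any arc with a turning point in its interior. By Corollary 1, the bounce is locally orbitally stabilized in finite time by a continuous torque law that vanishes outside an arbitrarily small ball around one turning point.

## 6. Concluding remarks

For generic control-affine systems with $2\le m<n$, a feasible periodic motion needs no further stabilizability check if continuous feedback is allowed. For other systems, Theorem 1 gives an open-loop sufficient condition on a single regular arc.

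The results are local, and the proofs do not estimate the region of attraction. Two questions remain open here: how to classify the single-input motions that fail the linear test, and how to choose the stages of the feedback so as to obtain a large region of attraction.

## Appendix A

### A.1. Proof of Lemma 1

(a) The $i$th row of $G(s,\Delta_r\xi)$ vanishes to order at least $k_i-1$ at $r=0$. Taylor's formula with integral remainder gives the extension. The $i$th row of $G_0$ is a polynomial of weighted degree exactly $k_i-1$, so $G_0$ is unchanged by the rescaling. That row involves only coordinates of weight less than $k_i$. Hence (5) is solved by successive quadratures.

(b) Let a bracket of $j$ frozen fields of (4) have the value $h\in L_j$ at zero. The corresponding bracket for $G_r$ has the value $r^j\Delta_r^{-1}h$. As $r\to0$, this tends to the part of $h$ of weight $j$. By regularity, these parts span $\mathbb R^d$ for every subinterval. The rank condition therefore holds at zero, and hence near zero. Dilations carry each frozen field of (5) to a multiple of itself, so it holds everywhere.

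(c) Write $y=\Delta_r\theta\neq0$ with $\rho(\theta)=1$. Then $D\rho(y)G(s,y)=D\rho(\theta)G_r(s,\theta)$, which is bounded. Integrate from $s_1$, or from the last zero of $y$ before $s_2$. ∎

### A.2. Two lemmas on collapsing

Consider a system $q'=Z(s,q)\nu$ on a manifold $N$, with $Z$ smooth in the state.

**Lemma 2.** *Let $\sigma$ be a smooth function with $\sigma(q_0)=0$ and $D\sigma(q_0)Z(s_0,q_0)e\ne0$. On every interval $[s_-,s_+]$ sufficiently close to $s_0$ there is a continuous feedback with the following properties.*

*(a) It has compact support near $q_0$, vanishes for $s=s_\pm$ and on $\{\sigma=0\}$, and is locally Lipschitz in $q$ for $s<s_+$.*

*(b) Along a solution starting from $q$ at any time, $\int\|\nu\|\,ds\le C|\sigma(q)|$.*

*(c) For $q$ near $q_0$, the solution starting from $(s_-,q)$ has $\|\nu\|\le C|\sigma(q)|$. Its end point $\pi(q)$ defines a smooth local retraction onto $\{\sigma=0\}$.*

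*Proof.* Let $\varphi$ be continuous, positive on $(s_-,s_+)$, zero at the ends, and of integral one. Put $\Phi(s)=\int_s^{s_+}\varphi$. Let $\chi$ be a smooth cutoff, equal to one near $q_0$ and supported where $D\sigma\,Ze$ is bounded away from zero. With $\operatorname{sat}$ denoting truncation to $[-1,1]$, set

$$\nu(s,q)=-\chi(q)\varphi(s)\operatorname{sat}\Big(\frac{\sigma(q)}{\Phi(s)}\Big)\frac{e}{D\sigma(q)Z(s,q)e},$$

and $\nu(s_+,q)=0$. Property (a) follows from the formula and from $\varphi(s_\pm)=0$.

Along solutions, $\sigma'=-\chi\varphi\operatorname{sat}(\sigma/\Phi)$. So $|\sigma|$ does not increase and $\|\nu\|\le C|\sigma'|$, which gives (b).

For (c), put $h=\sigma(q(s_-))$ and solve

$$q'=-h\,\varphi(s)\frac{Z(s,q)e}{D\sigma(q)Z(s,q)e}. \tag{11}$$

This solution moves a distance $O(|h|)$ and has $\sigma=h\Phi(s)$. For initial states near $q_0$, neither the cutoff nor the saturation is active on it, so it is the closed-loop solution. Its end point depends smoothly on the initial state, lies in $\{\sigma=0\}$, and equals the initial state if $h=0$. ∎

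The next lemma is a feedback version of the dimension-raising argument of Krener (1974).

**Lemma 3.** *Let all frozen fields be tangent to a submanifold $\Sigma\subset N$. Suppose that, for each subinterval, they and their brackets span $T\Sigma$ at every point of $\Sigma$. Let $M$ be a submanifold which meets $\Sigma$ and is transversal to it. Then, on any interval, a finite succession of feedbacks from Lemma 2 steers some open set meeting $\Sigma$ into $M$.*

*Proof.* Use induction on the codimension of $M$. If it is zero, there is nothing to prove.

Otherwise, $M\cap\Sigma$ has positive codimension in $\Sigma$. The frozen fields with $s$ interior to the second half of the interval cannot all be tangent to $M\cap\Sigma$, since their brackets would then be tangent as well. So there are $s_0$, $e$ and $q_0\in M\cap\Sigma$ with

$$Z(s_0,q_0)e\notin T_{q_0}(M\cap\Sigma)=T_{q_0}M\cap T_{q_0}\Sigma.$$

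This vector is tangent to $\Sigma$, and therefore not to $M$. Choose $\sigma$ vanishing on $M$ near $q_0$, with $D\sigma(q_0)Z(s_0,q_0)e\ne0$, and apply Lemma 2.

The retraction $\pi$ is a submersion onto $\{\sigma=0\}$ near $q_0$. Hence, near $q_0$, the set $M'=\pi^{-1}(M)$ is a submanifold of dimension $\dim M+1$. It contains $M$ near $q_0$, so after shrinking it is transversal to $\Sigma$. Apply the induction hypothesis to $M'$ on the first half of the interval. ∎

### A.3. Proof of Theorem 1

The last implication follows from (F2).

**(O) implies (M).** Fix $\xi\in\mathbb R^d$. For small $r>0$, let $v_r$ steer $\Delta_r\xi$ to zero as in (O), with trajectory $y_r$. The controls $\nu_r=v_r/r$ are bounded in $L^1$. By Lemma 1(c), the curves $\Delta_r^{-1}y_r$ are uniformly bounded. They solve $\xi'=G_r(s,\xi)\nu_r$ and end at zero.

Solve the model backwards from zero with the same control $\nu_r$. Since $G_r-G_0=O(r)$ on bounded sets, Grönwall's inequality shows that the resulting initial state is within $O(r)$ of $\xi$. This proves (M).

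**(M) gives a merging feedback.** Solutions of (5) depend continuously on the control in $L^1$. So (M) remains true with continuous controls vanishing at the ends of $I$.

Let $S=\{\rho=1\}$ and $K=\operatorname{diag}(k_i)$. Substitute $y=\Delta_r\theta$ and $v=r\nu$ in (4), with $\theta\in S$. This gives $\theta'+(r'/r)K\theta=G_r(s,\theta)\nu$. Since $D\rho(\theta)\theta'=0$ and $D\rho(\theta)K\theta=1$, we obtain

$$r'=r\,D\rho(\theta)G_r(s,\theta)\nu,\qquad \theta'=\big(\mathrm{Id}-K\theta\,D\rho(\theta)\big)G_r(s,\theta)\nu. \tag{12}$$

By Lemma 1(a), this system is smooth in the state on $N=(-r_0,r_0)\times S$ for small $r_0$. It preserves the sign of $r$, and its frozen fields are tangent to $\Sigma=\{0\}\times S$.

On $\Sigma$, system (12) describes the *direction* $\Delta_{1/\rho(\xi)}\xi$ of solutions of $\xi'=\rho(\xi)G_0(s,\xi)\nu$. Multiplying fields by a positive function does not change the pointwise span of their Lie algebra. By Lemma 1(b), the bracket hypothesis of Lemma 3 therefore holds on $\Sigma$.

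Any bounded continuous feedback $\nu$ for (12) defines a continuous feedback $v=\rho(y)\nu$ for (4), equal to zero at $y=0$, with

$$\|v\|\le C\rho(y). \tag{13}$$

The merging feedback has five stages. They act on successive intervals in the order *flatten, lift, transport, gather, land*, and the feedback is zero between them. We construct them in reverse order.

*Land.* Choose $s_0\in(\max I,b)$, a vector $e$, and an index $i$ of weight one with $(G(s_0,0)e)_i\neq0$. This is possible because $L_1\ne0$ on every subinterval. Apply Lemma 2 to (4) with $\sigma=y_i$, on a short interval $[s_-,s_+]\subset(\max I,b)$. If $d=1$, this is already a merging feedback. Assume from now on that $d\ge2$.

Let $Y(h)$ be the value at $s_-$ of the solution of (11) with terminal value zero. Then $Y_i(h)=h$, so this stage sends $Y(h)$ to zero for small $h$. The rescaled solution $\xi=\Delta_h^{-1}y$ satisfies

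$$\xi'=-\varphi(s)\frac{G_h(s,\xi)e}{(G_h(s,\xi)e)_i},\qquad \xi(s_+)=0.$$

At $h=0$ the denominator is nonzero and independent of $\xi$, so the solution exists on the whole interval. Consequently $\hat\xi(h)=\Delta_h^{-1}Y(h)$ extends smoothly through $h=0$, and $\hat\xi_i(h)=1$. For small $|h|$, the map

$$h\mapsto\big(h\,\rho(\hat\xi(h)),\ \Delta_{1/\rho(\hat\xi(h))}\hat\xi(h)\big)$$

thus parameterizes a curve $M\subset N$ crossing $\Sigma$ transversally. Its points with $r>0$ represent the states $Y(h)$ with $h>0$.

*Gather.* Apply Lemma 3 to (12) and $M$, on an interval between $I$ and the landing stage. We obtain $r_1>0$ and a nonempty open set $U\subset S$ such that $(-r_1,r_1)\times U$ is steered into $M$. The sign of $r$ is preserved. So the last two stages send every state $\Delta_r\theta$ with $0<r<r_1$ and $\theta\in U$ to zero.

*Transport.* Choose $s_1\in(a,\min I)$, and choose anew a vector $e$ and an index $i$ of weight one with $(G(s_1,0)e)_i=1$. Put

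$$W=G_0(s_1,\cdot)e,\qquad \xi_1=\exp(W)(0).$$

Since $W_i\equiv1$, we have $\xi_1\ne0$. Let $\theta_1$ be its direction. Let $I'$ be an interval beginning after $s_1$ and ending at $\min I$.

We claim that, over $I'\cup I$, the model can steer $\xi_1$ into the open cone $\mathcal K=\{\Delta_r\theta:r>0,\ \theta\in U\}$ without passing through zero.

Apply Lemma 3 to the model in reversed time on $I'$, taking $\mathbb R^d\setminus\{0\}$ as both the manifold and the invariant submanifold, and $\{\xi_1\}$ as the target. This gives a nonempty open set $V$ whose points are reached from $\xi_1$ without passing through zero, by continuous controls vanishing at the ends of $I'$.

By (M), a continuous control vanishing at the ends of $I$ steers some point of $V$ to zero over $I$. Let $\Psi_s$ be the flow of the model under this control, and $\Psi$ its terminal map. Then $\Psi(V)$ is a neighbourhood of zero, so $V\cap\Psi^{-1}(\mathcal K)$ is nonempty and open. The initial states whose trajectories meet zero form the $\mathcal C^1$ curve $s\mapsto\Psi_s^{-1}(0)$, which has measure zero because $d\ge2$. Choosing a point of $V\cap\Psi^{-1}(\mathcal K)$ off this curve proves the claim.

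Let $(\bar\xi,\bar\nu)$ be the resulting trajectory and control. In (12), use $\nu=\bar\nu(s)/\rho(\bar\xi(s))$ on $I'\cup I$. This carries $(0,\theta_1)$ into $\{0\}\times U$. By continuity, it carries an open neighbourhood $\mathcal N\subset N$ of $(0,\theta_1)$ into $(-r_1,r_1)\times U$.

*Lift.* Let $H=\{y_i=0\}$. By homogeneity,

$$\Delta_t^{-1}\exp(tW)(\theta)=\exp(W)(\Delta_t^{-1}\theta)\longrightarrow\xi_1\qquad(t\to\infty),$$

uniformly in $\theta\in S\cap H$. The $i$th coordinate of $\exp(tW)(\theta)$ equals $t$. Hence $\rho(\exp(tW)(\theta))$ has a positive lower bound for $t\ge0$ and $\theta\in S\cap H$. It is also at most $C(1+t)$.

The flow of $\rho W$ therefore follows the same curves for all positive times, with $t\to\infty$ uniformly. So, for some $\tau>0$, the time-$\tau$ flow of the frozen field of (12) given by $s_1$ and $e$ carries $\{0\}\times(S\cap H)$ into $\mathcal N$.

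Now use $\nu=\tau\varphi_\delta(s)e$ in (12), where $\varphi_\delta\ge0$ is continuous, has integral one and is supported in $[s_1,s_1+\delta]$. As $\delta\to0$, the resulting map of $\Sigma$ converges uniformly to that frozen flow, by continuity in $s$ and Grönwall's inequality. Fix a small $\delta$ with $s_1+\delta<\min I'$. By compactness, this stage carries $(-r_2,r_2)\times(S\cap H)$ into $\mathcal N$ for some $r_2>0$.

*Flatten.* Apply Lemma 2 to (4) with $\sigma=y_i$, on a short interval that begins after $a$ and ends at $s_1$. This sends a neighbourhood of zero into $H$.

*Verification.* Each stage is continuous and vanishes at the ends of its interval and at $y=0$. Their concatenation $\kappa$ is therefore continuous.

In the first and last stages, Lemma 2(b), Lemma 1(c) and $|y_i|\le\rho(y)$ show that $\rho$ grows by at most a fixed factor, from any starting time. In the other three stages, the same follows from (13) and Grönwall's inequality. This gives the bound in (F1) and existence up to $b$. It also shows that no solution leaves $y=0$.

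Away from $y=0$, the feedback is locally Lipschitz in $y$ on each of finitely many half-open intervals covering $[a,b)$. At their right ends, a solution is determined by continuity. Forward uniqueness follows.

Finally, let $y(a)$ be small. After flattening, the state is either zero, and remains so, or a small nonzero point of $H$. In the second case it is carried in turn into $\mathcal N$, into $(0,r_1)\times U$, onto $M$, and to zero. The input bound in (F2) follows from Lemma 2(c), (13) and (F1). ∎

### A.4. Proof of Corollary 1

Insert $v=\kappa(s,y)$ in (2). Multiply the correction term by a cutoff equal to one near $y=0$, and extend it by zero for $s\notin J$. This defines a continuous $\hat u$. Since $\kappa(s,0)=0$, a narrow cutoff makes its support close to the arc and its norm as small as desired.

Near the orbit $\dot s$ is bounded below by a positive constant, so we may use $s$ as time. Outside $J$, the closed loop is (3) with $v=0$, which is uniformly Lipschitz along the sections. Solutions are unique there, and their distance to $\eta_*$ grows by at most a fixed factor per lap.

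A solution whose initial phase is outside $J$ thus reaches $\Lambda(a)$ with $\|y\|\le C\varepsilon$, and so with $\rho(y)\le C\varepsilon^{1/k}$. Properties (F1) and (F2) give the stated bound and put the solution on $\eta_*$, where it remains.

A solution whose initial phase is in $J$ leaves $J$ within distance $C\varepsilon^{1/k}$ of the orbit, by (F1). The previous case then applies with this distance in place of $\varepsilon$. ∎

### A.5. Proof of Proposition 1

The $w$-component of the bracket $[G(s,\cdot)e,\,G(\tilde s,\cdot)\tilde e]$ at zero is

$$P(\tilde s,B(s)e)\tilde e-P(s,B(\tilde s)\tilde e)e. \tag{14}$$

Suppose that $L_2(I)\ne\mathbb R^d$ for some $I$. Then some $\psi\neq0$ annihilates all vectors (14) with $s,\tilde s\in I$. For any loop on $I$, the kernel

$$R(s,\tilde s)=\psi P\big(s,B(\tilde s)\nu(\tilde s)\big)\nu(s)$$

is therefore symmetric. Hence

$$\psi Q(\nu)=\iint_{\tilde s<s}R=\frac12\iint R=0,$$

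where the last equality uses $\int B\nu\,ds=0$. This contradicts (i).

So $J$ is regular of order at most two. Since $G^w(s,0)=0$, the coordinates $(z,w)$ are privileged with weights one and two, and the model is (7).

By (ii), the values of $Q$ on the loops of each of the $\ell$ intervals lie in no closed half-space through zero. They therefore generate $\mathbb R^\ell$ as a convex cone. We use the cone version of the colourful Carathéodory theorem (Bárány, 1982): a vector lying in the convex cone generated by each of $\ell$ subsets of $\mathbb R^\ell$ is a nonnegative combination of one element from each subset.

Since $Q$ is quadratic, the coefficients can be absorbed into the loops. Thus every vector of $\mathbb R^\ell$ equals $Q(\nu_1)+\dots+Q(\nu_\ell)$, with one loop on each interval.

Given any state of (7), first steer $z$ to zero on an earlier interval in the interior of $J$. Then cancel $w$ by such loops. This proves (M) on an interior subinterval, and Theorem 1 applies. ∎

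### A.6. Proof of Proposition 2

Write $G^i$ for the $i$th column of $G$.

**Lemma 4.** *If a covector $\psi\neq0$ annihilates $G^i(s,0)$ and $[G^i(s,\cdot),G^j(s,\cdot)](0)$ for all $i,j$ and all $s\in I$, then $I$ is a Goh arc.*

*Proof.* Put $\lambda(t)=\psi Dy(x_*(t))\ne0$. Since $y$ is constant when $v=0$, we have $\lambda X=0$. By (3), $\lambda g_i=\psi G^i=0$. Hence $\lambda(f+g\bar u)=0$ along the arc for every constant $\bar u$.

Fix $t_0$ and let $\bar X=f+gu_*(t_0)$, which is a smooth field. Along the arc, the vectors $E_j=\partial x/\partial y_j$ form a basis of the tangent space to the section. They solve the variational equation of (3) along the sections, and so are $\mathcal C^1$ in $t$. At $t_0$ that equation reads

$$\dot E_j=\alpha\,D\Big(\frac{\bar X}{Dp\,\bar X}\Big)E_j\ \in\ AE_j+\mathbb R\bar X.$$

Near $t_0$, the relations $\lambda E_j=\psi_j$ and $\lambda\bar X(x_*)=0$ determine $\lambda$, so $\lambda$ is $\mathcal C^1$. Differentiating them at $t_0$ shows that $\dot\lambda+\lambda A$ annihilates every $E_j$ and $\bar X$. Thus $\dot\lambda=-\lambda A$.

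Differentiating $\lambda g_i=0$ now gives $\lambda[\bar X,g_i]=0$ at $t_0$. On the section through $x_*(t_0)$, the field $G^i$ represents $g_i-b_i\bar X$, where $b_i=Dp\,g_i/(Dp\,\bar X)$. The bracket of two such fields differs from $[g_i,g_j]$ by a combination of $\bar X$, $[\bar X,g_i]$ and $[\bar X,g_j]$. Therefore $\lambda[g_i,g_j]=\psi[G^i,G^j]=0$. ∎

To prove the proposition, choose a subarc $J$ on which $\dim L_1$ is minimal. Then $L_1(I)=L_1(J)$ for all $I\subset J$. It suffices to show that, for each $I$ and each covector $\psi\ne0$ on $\mathbb R^\ell$, some loop on $I$ has $\psi Q<0$.

By Lemma 4 and continuity, there are $i,j$ and an interior point $s_0$ of $I$ with $\psi[G^i,G^j](s_0,0)\ne0$. Exchanging $i$ and $j$ if necessary, assume that this number is negative.

Let $\nu$ be a continuous control on $[0,1]$ made of four successive pulses of unit area, in the directions $e_i,e_j,-e_i,-e_j$. Put $\nu_\delta(s)=\delta^{-1}\nu((s-s_0)/\delta)$. As $\delta\to0$, we have $\int B\nu_\delta\,ds\to0$ and

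$$Q(\nu_\delta)\longrightarrow P(s_0,B(s_0)e_i)e_j-P(s_0,B(s_0)e_j)e_i.$$

By (14), $\psi$ is negative on this limit.

The map $\nu\mapsto\int B\nu\,ds$, on continuous controls supported in $I$, is onto $L_1$. So a correction tending to zero in $L^1$ turns $\nu_\delta$ into a loop. The controls $\nu_\delta$ are bounded in $L^1$, so the correction changes $Q$ by $o(1)$. For small $\delta$, this is the required loop. ∎

### A.7. Proof of Theorem 3

In both parts we define a system on a solid torus embedded in $\mathbb R^n$, with angle $s\in\mathbb R/\mathbb Z$, and extend it smoothly to $\mathbb R^n$. We show that all sufficiently close systems have the stated property.

**(a)** With $z,w\in\mathbb R$ and $\zeta\in\mathbb R^{n-3}$, take

$$\dot s=1,\qquad \dot z=u,\qquad \dot\zeta=-\zeta,\qquad \dot w=w+z^2+\|\zeta\|^2.$$

For a nearby system, a change of coordinates close to the identity restores $g=\partial/\partial z$ on a slightly smaller torus. Every solution then satisfies

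$$\zeta'=F(s,z,\zeta,w),\qquad w'=h(s,z,\zeta,w),$$

where $F$ and $h$ are close, with their derivatives, to $-\zeta$ and $w+z^2+\|\zeta\|^2$.

Let $\mathcal H=h+\mu F$ for a small row vector $\mu$. The equation $\mathcal H_z=0$ defines $z$ as a smooth function of $(s,\zeta,w,\mu)$. With this $z$, consider

$$\zeta'=F,\qquad w'=h,\qquad \mu'=-\mathcal H_\zeta+\mathcal H_w\,\mu.$$

For the unperturbed system, zero is a periodic solution whose exponents belong to $\{-1,1,2\}$. It is hyperbolic, so it persists as a small periodic solution $(z_*,\zeta_*,w_*,\mu_*)$. Since $\dot z$ is freely assignable, $(s,z_*,\zeta_*,w_*)$ is a periodic motion.

Let $\delta z,\delta\zeta,\delta w$ be the deviations from this motion at equal $s$, and put $V=\delta w+\mu_*\delta\zeta$. Expand $\mathcal H$ about the motion, with $\mu=\mu_*$. By the equations for $z_*$ and $\mu_*$, the first-order terms of $V'$ add up to $\mathcal H_wV$. The Hessian of $\mathcal H$ in $(z,\zeta,w)$ is close to that of $z^2+\|\zeta\|^2$. Hence

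$$V'\ge\mathcal H_wV+(1-\epsilon)\big(\delta z^2+\|\delta\zeta\|^2\big)-\epsilon\,\delta w^2,$$

where $\epsilon$ tends to zero with the perturbation.

Now $\mathcal H_w$ is close to one, and $\delta w^2\le2V^2+2\|\mu_*\|^2\|\delta\zeta\|^2$. So $V'\ge V/2$ wherever $V>0$ in a fixed small neighbourhood of the orbit, whatever the input. Every solution starting there with $V>0$ leaves that neighbourhood.

**(b)** Take

$$\dot s=1,\qquad \dot z_1=z_1+u_1,\qquad \dot z_2=z_2+u_2,\qquad \dot w=2w+z_1u_2-z_2u_1.$$

Here $[f,g_i]=-g_i$ and $[g_1,g_2]=2\,\partial/\partial w$. For this and every nearby system, let $\omega$ be the one-form that annihilates $f,g_1,g_2$ and has $\omega([g_1,g_2])=1$. Put

$$u^0=\big(-\omega([f,g_2]),\ \omega([f,g_1])\big),\qquad X^0=f+gu^0.$$

Then $\omega([X^0,g_i])=0$. So the Lie derivative $\mathcal L_{X^0}\omega$ vanishes on $\ker\omega$, and equals $\gamma\omega$ for some function $\gamma$.

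For the unperturbed system, $u^0=0$, $\gamma=2$, and $z=w=0$ is a hyperbolic periodic orbit of $X^0$. For nearby systems, $X^0$ therefore has a periodic orbit $\eta_*$ near which $\gamma\ge1$.

Define $V(x)=\omega(x_s(p(x)))\,\big(x-x_s(p(x))\big)$. Along $\eta_*$ we have $V=0$ and $dV=\omega$. Since $\eta_*$ is invariant under $X^0$, the function $\mathcal L_{X^0}V-\gamma V$ vanishes on $\eta_*$ together with its differential. The functions $DV\,g$ and $u^0-\upsilon(p)$ also vanish on $\eta_*$. Thus

$$|\dot V-\gamma V|\le C\big(\operatorname{dist}(x,\eta_*)+\|u-\upsilon(p(x))\|\big)^2. \tag{15}$$

A $\mathcal C^1$ feedback that keeps $\eta_*$ invariant must equal $\upsilon$ on it, because $f,g_1,g_2$ are independent. By (15), the closed loop then has the transverse multiplier $\exp\int_0^T\gamma\,dt>1$, and the orbit is unstable.

Finally, choose an initial state at distance $\varepsilon$ from $\eta_*$ with $V\ge c\varepsilon$. Suppose that the quantity in parentheses in (15) never exceeds a small number $\delta$. If $c\varepsilon>C\delta^2$, then (15) makes $V$ grow without bound, which is impossible near $\eta_*$. Hence $\delta\ge\sqrt{c\varepsilon/C}$. ∎
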